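# Multicopter attitude control under yaw disturbances: a sharp limit to tilt prioritization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much yaw motion the thrust direction of a multicopter can withstand under energy-based attitude control. The input is the angular acceleration, and the only disturbance is a torque about the thrust axis, of unrestricted size. Consider any static controller that is continuously differentiable below 180° of error, damps the tilt, corrects the heading, and has a kinetic-plus-potential Lyapunov function. If its roll and pitch commands grow sublinearly with the yaw rate, level flight loses stability once the heading error may exceed ±90°. With sufficient damping, Mueller's tilt-prioritized controller attains this bound exactly, whatever priority the tilt is given. Beyond the bound, a yaw torque alone can overturn the vehicle and hold it arbitrarily close to inverted. Priority does increase the tolerable yaw rate, and we find the order of this increase. Finally, one unsaturated gyroscopic term removes the limit and leaves the Lyapunov function intact. Under a sharp gain condition, the tilt then converges from every state, for every yaw disturbance.

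## I. Introduction

A multicopter stays aloft by pointing its thrust. Its heading matters far less, and is also the degree of freedom over which it has least authority. One would therefore like the thrust direction to remain safe whatever happens about the yaw axis, be it saturation or an external torque.

Many attitude controllers are obtained from a potential function on SO(3) and a damping term [1], [2], [3]. Others treat the thrust direction and the heading separately [4], [5], [6], [7]. Mueller's controller [8] combines the two ideas: it prioritizes the tilt, yet derives from a potential and so has a very simple Lyapunov function. It is known that full-attitude controllers let heading errors degrade tracking, and that separated designs avoid this [7], [9]. We are not aware of a stability limit for the potential-based family as a whole.

This paper gives such a limit, in the model of [8] with an added yaw disturbance. We call the largest heading excursion under which level flight remains stable the *yaw margin*. The results are as follows.

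- The yaw margin is at most 90° for every static, damped, heading-restoring, energy-based controller whose roll and pitch commands are sublinear in the yaw rate (Theorem 3). No choice of potential or gains avoids this.
- With sufficient damping, the margin of Mueller's controller is exactly 90° (Theorem 1). The same holds for the skew-symmetric and rotation-vector controllers, so prioritization adds nothing to the margin.
- Any larger excursion suffices to overturn Mueller's closed loop, starting at rest with zero heading error and any nonzero tilt (Theorem 5).
- At the damping ratio used in [8], and with tilt gain $k_r$ at least twice the yaw gain $k_y$, the tolerable yaw rate beyond 90° has order $k_r^{3/2}/k_y$. This order is optimal among comparable proportional-derivative controllers (Theorem 4).
- Under a sharp gain condition, a workless term proportional to the yaw rate makes the tilt globally immune to yaw disturbances (Theorem 2).

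Several ingredients come from other fields. The stiffness matrix of a loaded conservative system is known to be asymmetric [10], [11], and Lemma 1 is an instance of this. A conflict between task priority and passivity is familiar for manipulators [12]. The instability under constant torque in Theorem 2 is the flutter of Nicolai's problem [13]. Changing stability by fast oscillation is the idea of vibrational control [14]. The added gyroscopic term is the one that arises in covariant control on the sphere [15]. Our contribution is the universal threshold, its attainment, and the bounds on either side of it.

Section II states the problem. Section III describes the controllers and proves the stability results, and Section IV proves the limits. Section V evaluates the results for the gains of [8], and Section VI concludes.

## II. Problem formulation

### A. Dynamics

Let $R\in\mathrm{SO}(3)$ be the attitude relative to a constant desired attitude, $\omega$ the body angular velocity, and $e_3$ the thrust axis. With $S(x)y=x\times y$, the closed loop is

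$$\dot R=R\,S(\omega),\qquad \dot\omega=f(R,\omega)+d(t)\,e_3. \tag{1}$$

Here $f$ is the commanded angular acceleration. The locally bounded scalar $d$ is a yaw torque divided by the yaw inertia. Solutions are absolutely continuous and satisfy (1) almost everywhere.

We identify vectors perpendicular to $e_3$ with complex numbers, and write $\langle a,b\rangle=\mathrm{Re}(\bar ab)$. In a matrix product, a complex number stands for the corresponding real $2\times2$ matrix. Put $w=\omega_1+i\omega_2$ and $F=f_1+if_2$, so that $\dot w=F$.

Let $\rho$ be the tilt, that is, the angle between $Re_3$ and $e_3$. For $\rho<\pi$ we write

$$R=\exp(S(\theta))\,R_\psi,\qquad R_\psi=\exp(\psi S(e_3)),\qquad \theta=\rho e^{i\phi},$$

where $\psi\in[-\pi,\pi]$ is the heading error. The angles $(\phi,\rho,\psi-\phi)$ are 3-1-3 Euler angles, so

$$e^{i\psi}w=e^{i\phi}(\dot\rho+i\dot\phi\sin\rho),\qquad \omega_3=\dot\psi-(1-\cos\rho)\dot\phi. \tag{2}$$

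Both $\dot\theta$ and $\omega_3-\dot\psi$ are smooth functions of $(\theta,w,\psi)$. Near $\theta=w=0$, the first equals $e^{i\psi}w$ to first order, and the second is of second order.

Consequently, any smooth heading history can be produced by a disturbance. One prescribes $\psi(t)$, solves for $(\theta,w)$, and sets $d=\dot\omega_3-f_3$.

Let $\rho_e\in[0,\pi]$ and $n_e$ be the angle and axis of $R$. Multiplying the quaternions of the two factors gives

$$\cos\tfrac{\rho_e}{2}=\cos\tfrac\rho2\cos\tfrac\psi2,\qquad (\rho_en_e)_\perp=h\,e^{-i\psi/2}\theta,\qquad h(\rho,\psi)=\frac{\rho_e\sin(\rho/2)}{\rho\,\sin(\rho_e/2)}. \tag{3}$$

We have $\rho\le\rho_e$, and $s/\sin(s/2)$ increases from $2$ to $\pi$ on $[0,\pi]$. Hence $1\le h\le\pi/2$, and $h$ increases with $|\psi|$.

### B. Control problem

Let $0<\Psi<\pi$ and $0<\Omega\le\infty$. A controller *tolerates* $(\Psi,\Omega)$ if, for each $\varepsilon>0$, there is a $\delta>0$ with the following property. For every $d$, a solution that starts with $|\theta|+|w|<\delta$ keeps $|\theta|+|w|<\varepsilon$ for as long as $|\psi|\le\Psi$ and $|\omega_3|\le\Omega$. The *yaw margin* is the supremum of the $\Psi$ for which $(\Psi,\infty)$ is tolerated, or zero if there are none.

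We use four properties of a controller.

- **(A1) Regular and damped.** The map $f$ is $C^1$ where $\rho_e<\pi$. At rest at $R_\psi$, with $|\psi|<\pi$, we have $F=0$, and $C(\psi)=-\partial F/\partial w$ has positive definite symmetric part.
- **(A2) Sublinear.** $F=o(|\omega_3|)$ as $|\omega_3|\to\infty$, uniformly for $(R,w)$ in compact sets.
- **(A3) Energy-based.** There are a weight $m>0$ and a $C^2$ function $V$ on $\{\rho_e<\pi\}$ such that $\frac12|w|^2+\frac m2\omega_3^2+V(R)$ is nonincreasing when $d=0$.
- **(A4) Heading-restoring.** The yaw command $\tau(\psi)=-f_3(R_\psi,0)$ satisfies $\tau(\pi/2)\ne\tau(-\pi/2)$.

Property (A2) holds if $F$ is bounded, and also if $F$ does not depend on $\omega_3$.

Define $X_jg(R)=\frac{d}{ds}g(R\exp(sS(e_j)))|_{s=0}$. The *tilt stiffness* $K(\psi)$ is the $2\times2$ matrix with entries $K_{jl}=-X_lf_j(\cdot,0)$, evaluated at $R_\psi$. Since $R=R_\psi\exp(S(e^{-i\psi}\theta))$, the tilt dynamics at a fixed heading have the linearization

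$$\frac{d}{dt}\begin{bmatrix}\theta\\w\end{bmatrix}=A(\psi)\begin{bmatrix}\theta\\w\end{bmatrix},\qquad A(\psi)=\begin{bmatrix}0&e^{i\psi}\\-K(\psi)e^{-i\psi}&-C(\psi)\end{bmatrix}. \tag{4}$$

## III. Controllers

### A. Controllers from the literature

Let $0<k_y\le k_r$ and $k_0=k_r-k_y$. Let $K_R=\mathrm{diag}(k_r,k_r,k_y)$ and $K_\omega=\mathrm{diag}(c,c,c_y)$, with $c,c_y>0$. Mueller's controller is

$$f^{\mathrm M}=-K_\omega\omega-k_y\rho_en_e-k_0\rho\,n_r, \tag{5}$$

where $n_r=e^{i(\phi-\psi)}$ is the tilt axis in the body frame. At $\rho_e=\pi$ either sign of $n_e$ may be used, and at $\rho=\pi$ we take $n_r=n_e$. By (3),

$$\dot w=-cw-\big(k_0e^{-i\psi}+k_yh\,e^{-i\psi/2}\big)\theta. \tag{6}$$

The rotation-vector controller $-K_\omega\omega-K_R\rho_en_e$ gives (6) with $(k_0,k_y)$ replaced by $(0,k_r)$. The skew-symmetric controller $-K_\omega\omega-K_R\sin\rho_e\,n_e$ gives

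$$\dot w=-cw-\frac{k_r\sin\rho}{2\rho}\,(1+e^{-i\psi})\,\theta. \tag{7}$$

All three satisfy (A1)–(A4). The Lyapunov functions in [8] give $m=1$ for (5), and $m=k_r/k_y$ for the other two.

The quaternion-based controller [4], in the form used in [8], has $F=-cw-2k_r\sin(\rho/2)\,n_r$. By (2), the function $\frac12|w|^2+4k_r(1-\cos\frac\rho2)$ has derivative $-c|w|^2$ for every $d$. This controller therefore tolerates every $(\Psi,\infty)$.

### B. General energy-based control

A potential that corrects the heading necessarily makes the tilt stiffness depend on the heading.

**Lemma 1.** *Under (A1) and (A3), $K_{21}(\psi)-K_{12}(\psi)=m\,\tau(\psi)$. Hence*

$$\Delta:=\|K(\tfrac\pi2)-K(-\tfrac\pi2)\|\ \ge\ \tfrac m2\,\big|\tau(\tfrac\pi2)-\tau(-\tfrac\pi2)\big|. \tag{8}$$

*Proof.* Put $M=\mathrm{diag}(1,1,m)$ and $\nabla V=(X_jV)_j$. Property (A3) says that $\omega^T(Mf+\nabla V)\le0$ for all $\omega$. Dividing by $|\omega|$ and letting $\omega\to0$ from opposite directions gives $Mf(R,0)=-\nabla V$. Thus $K_{jl}=X_lX_jV$, and

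$$K_{21}-K_{12}=[X_1,X_2]V=X_3V=m\tau.$$

Finally, $|D_{21}-D_{12}|\le2\|D\|$ for every $2\times2$ matrix $D$. ∎

For (5), the stiffness is $K(\psi)=k_0+k_y\frac\psi2(\cot\frac\psi2+i)$, and $\Delta=\pi k_y/2$.

### C. Proportional tilt-prioritized control

We next show that (5) withstands every yaw motion within ±90°, however fast. Let $\rho_*(\rho)$ be the value of $\rho_e$ at $\psi=\pi/2$, and define

$$\lambda(\rho)=\frac{k_yh(\rho,\pi/2)}{\sqrt2\,c},\qquad a_1=\frac{d(\lambda\rho)}{d\rho},\qquad a_2=\frac{\lambda\rho}{\sin\rho}=\frac{k_y}{2c}\,\frac{\rho_*}{\sin\rho_*}.$$

The last equality follows from (3). With $\mu=k_0+\lambda(c-a_2)$, our Lyapunov function is

$$E=\tfrac12|w+\lambda\theta|^2+U(\rho),\qquad U(\rho)=\int_0^\rho\mu(s)\,s\,ds.$$

It adds a body-frame rate to a fixed-frame tilt, and does not involve $\psi$.

**Theorem 1.** *Suppose $c^2>\pi k_y/2$, and choose $\rho_1\in(0,\pi)$ with $a_2(\rho_1)<c/2$. Under (5), the set $\mathcal D=\{\rho<\rho_1,\ E<U(\rho_1)\}$ is forward invariant while $|\psi|\le\pi/2$, and $(\pi/2,\infty)$ is tolerated. If $|\psi|\le\Psi<\pi/2$ at all times, then $(\theta,w)$ converges exponentially to zero from $\mathcal D$, uniformly in $d$.*

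*Proof.* The function $a_2$ is increasing and $a_2(0)=\pi k_y/(4c)$, so such a $\rho_1$ exists. On $\rho\le\rho_1$, the function $E$ lies between positive multiples of $|\theta|^2+|w|^2$. Let $|\psi|\le\pi/2$ and put $x=\cos\psi$.

First, write

$$k_yh\,e^{-i\psi/2}=c\lambda(1+e^{-i\psi})-re^{-i\psi/2},\qquad r=2c\lambda\cos\tfrac\psi2-k_yh.$$

Since $h$ increases with $|\psi|$, we have $k_yh\le\sqrt2\,c\lambda$, and so $r\ge0$. The product

$$h\cos\tfrac\psi2=\rho^{-1}\tan\tfrac\rho2\;\rho_e\cot\tfrac{\rho_e}{2}$$

decreases with $|\psi|$, so $k_yh\cos\frac\psi2\ge c\lambda$. Using $x\le\cos^2\frac\psi2$,

$$0\le r\le \frac{c\lambda x}{\cos(\psi/2)}\le c\lambda\sqrt x. \tag{9}$$

Second, put $y=\rho/2$ and $q=\rho_*/2\in[\pi/4,\pi/2)$. Then $dq/dy=\tan y\cot q$, and $\lambda\rho$ is proportional to $q\sin y/\sin q$. Therefore

$$a_1/a_2=\cos^2y+\sin^2y\,\cot q\,(1/q-\cot q).$$

Since $0\le\cot q\,(1/q-\cot q)\le1/(4q^2)<1$, we obtain $0\le a_1\le a_2$.

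Third, let $N$ be the real-linear map with $N\theta=a_1\theta$ and $N(i\theta)=a_2i\theta$. Its norm is $a_2$. By (2), $\frac d{dt}(\lambda\theta)=N(e^{i\psi}w)$. Also,

$$N(e^{i\psi}\theta)=\big((a_1+a_2)x-a_2e^{-i\psi}\big)\theta.$$

With $u=w+\lambda\theta$, equation (6) now gives

$$\dot u=-cu+N(e^{i\psi}u)-\mu e^{-i\psi}\theta-\eta\theta,\qquad \eta=\lambda x(a_1+a_2)-re^{-i\psi/2}.$$

Thus $\eta$ is the difference of two complex numbers that enclose an angle of at most 45°. Each has modulus at most $c\lambda\sqrt x$, by (9) and $a_1+a_2\le c$. Hence $|\eta|\le c\lambda\sqrt x$.

Moreover, $\dot U=\mu\langle\theta,e^{i\psi}u\rangle-\mu\lambda x\rho^2$, whose first term cancels the contribution of $-\mu e^{-i\psi}\theta$ to $\dot E$. Since $\mu\ge\lambda(c-a_2)$,

$$\begin{aligned}\dot E&\le-(c-a_2)\big(|u|^2+\lambda^2x\rho^2\big)+c\lambda\sqrt x\,\rho\,|u|\\&\le-\big(\tfrac c2-a_2\big)\big(|u|^2+\lambda^2\rho^2\cos\psi\big).\end{aligned}$$

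All the claims follow, because $U(\rho)\le E<U(\rho_1)$ prevents $\rho$ from reaching $\rho_1$. ∎

The theorem covers the rotation-vector controller when $c^2>\pi k_r/2$. For the skew-symmetric controller (7), the third step applies on $\rho\le\pi/2$ with

$$k_0=r=0,\qquad \lambda=\frac{k_r\sin\rho}{2c\rho},\qquad a_2=\frac{k_r}{2c},\qquad a_1=a_2\cos\rho.$$

That controller therefore tolerates $(\pi/2,\infty)$ when $c^2>k_r$.

### D. Tilt-prioritized control with a gyroscopic term

We propose the modification

$$f^{\mathrm G}=f^{\mathrm M}-\omega_3\,e_3\times\omega. \tag{10}$$

The added term does no work, so the Lyapunov function of [8] and its derivative are unchanged. The term is quadratic, and vanishes when $w=0$ or $\omega_3=0$. The linearization and the principal-axis responses of [8] are thus also preserved.

The next result treats (5) and (10) together. Put $\beta=\pi k_y/2$.

**Theorem 2.**

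*(a) Suppose $\Omega\ge0$ and $\beta(\beta+c\Omega)<c^2k_0$. There are constants $B,b>0$, depending only on the gains and $\Omega$, such that every solution under (5) with $|\omega_3|\le\Omega$ satisfies*

$$\rho(t)+|w(t)|\le Be^{-bt}\big(\rho(0)+|w(0)|\big). \tag{11}$$

*(b) If $\beta^2<c^2k_0$, then under (10) an estimate of the form (11) holds for every solution and every $d$.*

*(c) If $\beta^2>c^2k_0$, then (11) fails for both controllers, for some constant $d$.*

*Proof.* For (b), set $\Omega=0$. Let $\gamma=e^{-i\psi}\theta$, so that $\langle\gamma,w\rangle=\rho\dot\rho$. In both (a) and (b),

$$\dot w+i\omega_3w=-cw-(k_0+k_yh\,e^{i\psi/2})\gamma+z,$$

where $z\perp w$ and $|z|\le\Omega|w|$. For $\rho<\pi$, differentiating (2) gives

$$\frac d{dt}(\rho\dot\rho)=\dot\rho^2+\rho\cot\rho\,(\dot\phi\sin\rho)^2+\langle\gamma,\dot w+i\omega_3w\rangle\le|w|^2+\langle\gamma,\dot w+i\omega_3w\rangle.$$

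Take

$$L=\tfrac12|w|^2+\tfrac12(k_0+\varepsilon c)\rho^2+\varepsilon\rho\dot\rho,\qquad \varepsilon=\frac{\beta c}{2\beta+c\Omega}.$$

Since $\varepsilon<c$ and $|\dot\rho|\le|w|$, the function $L$ lies between positive multiples of $\rho^2+|w|^2$. Using $k_yh\le\beta$ and $\cos(\psi/2)\ge0$,

$$\dot L\le-(c-\varepsilon)|w|^2+(\beta+\varepsilon\Omega)\rho|w|-\varepsilon k_0\rho^2. \tag{12}$$

The right side is negative definite when $(\beta+\varepsilon\Omega)^2<4\varepsilon(c-\varepsilon)k_0$. For our $\varepsilon$, this is exactly $\beta(\beta+c\Omega)<c^2k_0$.

It remains to treat the times at which $\rho=\pi$. At almost every such time we would have $w=\dot w=0$, whereas the controller would then give $|\dot w|=\pi k_r$. These times therefore form a null set.

Squared distance on the sphere is Lipschitz and semiconcave, by Toponogov's theorem, and $t\mapsto Re_3$ has a locally Lipschitz derivative. Hence $\rho^2$ is locally semiconcave in $t$, and the singular part of the distributional derivative of $\rho\dot\rho$ is nonpositive. So (12) can be integrated, which proves (a) and (b).

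For (c), the constant $d=k_y\psi_0$ makes $(R_{\psi_0},0)$ an equilibrium. Its linearization splits into a stable yaw part and a tilt part with characteristic polynomial $s^2+cs+K(\psi_0)$. This polynomial has a root in the open right half-plane when $(\mathrm{Im}\,K)^2>c^2\,\mathrm{Re}\,K$. As $\psi_0\to\pi$ we have $K(\psi_0)\to k_0+i\beta$, so the inequality holds for $\psi_0$ near $\pi$. Solutions on the unstable manifold then violate (11). ∎

## IV. Performance

We now show how far these guarantees can be improved. The mechanism is visible in (4). Once the heading may exceed ±90°, the time average of $e^{i\psi}$ can be made zero, and then moved slightly in any direction. At zero average a constant stiffness produces no mean command, but the heading-dependent stiffness of Lemma 1 does. The yaw motion can then direct the resulting roll and pitch rate so that it increases the tilt.

### A. The 90° limit

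**Theorem 3.** *A controller that satisfies (A1) and (A2), and has $K(\pi/2)\ne K(-\pi/2)$, does not tolerate $(\Psi,\infty)$ for any $\Psi>\pi/2$. In particular, every controller satisfying (A1)–(A4) has yaw margin at most 90°.*

*Proof.* The second statement follows from the first by Lemma 1. Fix $\Psi\in(\pi/2,\pi)$. For a probability measure $\nu$ on $[-\Psi,\Psi]$, write

$$A_\nu=\int A(\psi)\,d\nu=\begin{bmatrix}0&Z_\nu\\-P_\nu&-C_\nu\end{bmatrix}.$$

The triangle with vertices $1$ and $e^{\pm i\Psi}$ contains the origin in its interior. So there is a measure $\nu_a$ with positive masses at $0$ and $\pm\Psi$, and with $Z_{\nu_a}=0$. Put

$$\nu_b=\tfrac12\nu_a+\tfrac14(\delta_{\pi/2}+\delta_{-\pi/2}).$$

Then $Z_{\nu_b}=0$, and $2P_{\nu_b}-P_{\nu_a}=\frac12\big(K(-\frac\pi2)-K(\frac\pi2)\big)i$. One of these two measures, which we call $\nu_0$, therefore satisfies

$$Z_{\nu_0}=0,\qquad \|P_{\nu_0}\|\ge\Delta/6>0. \tag{13}$$

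For any small complex $z$, we can change the masses of $\nu_0$ at $0$ and $\pm\Psi$ by $O(|z|)$ to obtain a probability measure $\nu$ with $Z_\nu=z$.

The matrix $H=C_{\nu_0}^{-1}P_{\nu_0}$ exists by (A1), and is nonzero. Choose a unit vector $\xi$ with $|H\xi|=\|H\|$, and a planar rotation $Q$ with $-QH\xi=\|H\|\xi$. Take $Z_\nu=\varepsilon Q$.

The small eigenvalues $s=\varepsilon\zeta$ of $A_\nu$ are the roots of

$$\det\big(\zeta I+Q(\varepsilon\zeta I+C_\nu)^{-1}P_\nu\big)=0.$$

As $\varepsilon\to0$, the left side converges locally uniformly to $\det(\zeta I+QH)$, which vanishes at $\zeta=\|H\|>0$. By Hurwitz's theorem, $A_\nu$ has an eigenvalue with positive real part for small $\varepsilon$. Fix such an $\varepsilon$.

Let $\psi$ be $T$-periodic and piecewise constant, spending at each value the fraction of time prescribed by $\nu$. For the moment, hold $(\theta,w)$ fixed across the jumps. The period map of the nonlinear tilt dynamics is $C^1$, fixes the origin, and has derivative $I+TA_\nu+O(T^2)$ there. For small $T$ this has spectral radius greater than one, so the origin is unstable by Lyapunov's indirect method. Thus there is a fixed ball that some solutions leave, from arbitrarily small initial states, after finitely many jumps.

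For one such solution, replace each jump by a smooth monotone transition of duration $t_0$, with $\dot\psi=O(1/t_0)$. During a transition $\dot\theta=O(1)$, and $\dot w=o(1/t_0)$ by (A2). The change in $(\theta,w)$ across it therefore tends to zero with $t_0$. By continuous dependence, for small $t_0$ the resulting solution leaves the ball of half the radius. It is a solution of (1) with a continuous $d$, and $|\psi|\le\Psi$ throughout. ∎

Combined with Section III-C, this shows that for $c^2>\pi k_r/2$ the skew-symmetric, rotation-vector and Mueller controllers all have yaw margin exactly 90°.

None of (A2)–(A4) can be dropped from the second statement. Each of the following controllers lacks only one of them, and tolerates every $(\Psi,\infty)$.

- Controller (10), with $\beta^2<c^2k_0$, lacks (A2).
- The quaternion-based controller lacks (A3).
- Controller (5) with $k_y=0$ lacks (A4). Here $\frac12|w|^2+\frac12k_r\rho^2$ is nonincreasing for every $d$.

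The model (1) presumes that the gyroscopic torque is cancelled. Consider instead an axisymmetric vehicle with yaw-to-roll inertia ratio $\kappa>1/2$, for which $\dot w=i(\kappa-1)\omega_3w+F$. Suppose $F$ satisfies (A2), as it does if the motor torque is bounded.

Put $W=e^{-i(\kappa-1)\psi}w$. The term in $\dot\psi$ then disappears from $\dot W$. In the variables $(\theta,W)$ we recover (4), with $e^{\pm i\kappa\psi}$ in place of $e^{\pm i\psi}$, and with $K$ and $C$ conjugated by rotations. Conjugation preserves $K_{21}-K_{12}$ and the positivity of the damping, so the proof applies to the angle $\kappa\psi$. Under (A1) and (A3), if $\tau$ differs at $\pm\pi/(2\kappa)$, the margin is at most $90^\circ/\kappa$. For a flat vehicle, $\kappa=2$ and the bound is 45°.

### B. What tilt prioritization gains

Theorem 3 does not restrict the yaw rate. For proportional-derivative controllers we can bound the rate that is needed.

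**Theorem 4.** *For $\Psi\in(\pi/2,\pi)$ and $\ell>0$ there is a constant $\Gamma=\Gamma(\Psi,\ell)$ with the following property. Let a controller satisfy (A1), with $F=-cw+F_0(R)$, $\Delta>0$, and $\|K(\psi)\|\le\ell c^2$ for $|\psi|\le\Psi$. Then it does not tolerate $(\Psi,\Gamma c^3/\Delta)$.*

*Proof.* Scale time so that $c=1$. All implied constants below depend only on $\Psi$ and $\ell$. Since $F$ does not depend on $\omega_3$, equation (4) is the linearization along any heading history.

During the first half of a period $T$, let $\psi$ sweep upwards through $-\Psi,-\pi/2,0,\pi/2,\Psi$, and allow it to dwell at these values. During the second half, let it retrace this motion. Use fixed smooth transition profiles, flat at their ends, that occupy a fixed small fraction of the period. Then $|\dot\psi|=O(1/T)$.

If that fraction is small enough, positive dwell times at $0$ and $\pm\Psi$ can be chosen so that the occupation measure $\nu_a$ has $Z_{\nu_a}=0$. The measure $\nu_b$ of the previous proof is realized by doubling the speed of the transitions. So (13) holds again, and $Z_\nu$ can again be adjusted through the dwell times.

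Put $p=\|P_{\nu_0}\|\in[\Delta/6,\ell]$. Choose a rotation $Q$ such that $-QP_{\nu_0}/p$ has the eigenvalue 1. Take

$$Z_\nu=\varepsilon pQ,\qquad T=\varepsilon p.$$

Because $\psi(T-t)=\psi(t)$, the second-order term in the Peano–Baker series of (4) is $\frac12T^2A_\nu^2$. The monodromy matrix is therefore $\exp(T\tilde A)$ with $\tilde A=A_\nu+O(T^2)$, that is,

$$\tilde A=\begin{bmatrix}O(\varepsilon^2p^2)&\varepsilon p\,(Q+O(\varepsilon))\\-P_{\nu_0}+O(\varepsilon p)&-I+O(\varepsilon)\end{bmatrix}.$$

For $s=\varepsilon p^2\zeta$ with $|\zeta|\le2$, the Schur complement of the lower right block in $sI-\tilde A$ is

$$\varepsilon p^2\big(\zeta I+QP_{\nu_0}/p+O(\varepsilon)\big).$$

One of the circles $|\zeta-1|=\frac14$ and $|\zeta-1|=\frac12$ stays at least $\frac18$ away from the other eigenvalue of $-QP_{\nu_0}/p$. On that circle, $|\det(\zeta I+QP_{\nu_0}/p)|\ge1/32$. By Rouché's theorem, $\tilde A$ has an eigenvalue with positive real part, for some $\varepsilon$ depending only on $\Psi$ and $\ell$.

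Level flight is thus unstable under a smooth yaw motion with $|\dot\psi|=O(1/p)=O(1/\Delta)$. Near level flight, $\omega_3-\dot\psi$ is arbitrarily small. Restoring the time scale gives the claim. ∎

Take $c^2=2k_r$, as in [8], and $k_y\le k_r/2$. By Theorem 2(a), controller (5) tolerates $(\Psi,\,0.06\,c^3/k_y)$ for every $\Psi$.

Conversely, consider any energy-based controller of the form in Theorem 4, with weight $m\ge1$ and the same yaw commands as (5) at ±90°. This includes (5) itself, with $\ell=1$. By (8) it has $\Delta\ge k_y$, so it does not tolerate $(\Psi,\Gamma c^3/k_y)$.

The tolerable yaw rate of (5) beyond 90° therefore has order $k_r^{3/2}/k_y$. Within this class, changing the potential can improve only the constant.

### C. Overturning by yaw torque alone

For Mueller's controller the instability is not confined to small tilts.

**Theorem 5.** *Use (5), with any gains as in Section III-A. Let $\Psi\in(\pi/2,\pi)$, $0<\rho_0<\rho_\infty<\pi$ and $\varepsilon>0$. Let the vehicle start at rest with $\psi=0$ and $\rho=\rho_0$. There is a bounded smooth $d$ for which $|\psi(t)|\le\Psi$ at all times, and $|\rho(t)-\rho_\infty|<\varepsilon$ for all sufficiently large $t$.*

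*Proof.* With $v=e^{-i\phi}w$, equations (2) and (6) become

$$\dot\rho=\mathrm{Re}(e^{i\psi}v),\qquad \dot v=-cv-\rho\big(k_0e^{-i\psi}+k_yh\,e^{-i\psi/2}\big)-iv\,\frac{\mathrm{Im}(e^{i\psi}v)}{\sin\rho}. \tag{14}$$

Choose a smooth 1-periodic $\sigma$ with $|\sigma|\le1$, $\sigma(s+\frac12)=-\sigma(s)$ and $\sigma(0)=\sigma'(0)=0$. Take it close enough to a square wave that

$$Y(a)=\int_0^1\cos(a\sigma(s))\,ds$$

satisfies $Y(\Psi)<0$. Since $Y(0)=1$ and $Y'<0$ on $(0,\pi)$, the function $Y$ has a simple zero $a_0\in(0,\Psi)$. Prescribe

$$\psi=a(\rho)\,\sigma(t/T),\qquad a(\rho)=a_0+\delta(\rho_\infty-\rho).$$

Choose $\delta>0$ so small that, on $[0,\pi]$, we have $0<a(\rho)<\Psi$ and $k_0Y(a(\rho))+k_y\cos(\Psi/2)>0$.

Averaging (14) over the fast time gives

$$\dot\rho=Y(a(\rho))\,\mathrm{Re}\,v,\qquad \dot v=-cv-\rho\,G(\rho)-iv\,Y(a(\rho))\,\frac{\mathrm{Im}\,v}{\sin\rho}.$$

Here $G$ is real, by the symmetry of $\sigma$ and because $h$ is even in $\psi$. It is positive, because $h\ge1$ gives $G\ge k_0Y+k_y\cos(\Psi/2)$.

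The averaged solution from $(\rho_0,0)$ has $v$ real and negative for $t>0$. The factor $Y(a(\rho))$ is negative for $\rho<\rho_\infty$ and vanishes at $\rho_\infty$, so $\rho$ increases and stays below $\rho_\infty$. Then $v$ is eventually bounded away from zero. Hence $\rho\to\rho_\infty$ and $v\to v_\infty=-\rho_\infty G(\rho_\infty)/c$.

The linearization at this limit is triangular, with eigenvalues $-c$, $-c$ and $-\delta Y'(a_0)v_\infty$. All three are negative.

We now use the averaging theorem with attraction [16, Thm. 5.5.1]. It states, for a smooth periodic system, that if the averaged solution converges to a linearly asymptotically stable equilibrium, then the exact solution with the same initial value approaches it uniformly on $[0,\infty)$ as the period tends to zero.

For small $T$, the solution of (14) thus stays in a compact subset of $\{0<\rho<\pi\}$ and has the required behavior. Then $\psi$, $\dot\psi$ and $\ddot\psi$ are bounded, and so is $d=\dot\omega_3-f_3$. Finally, $\psi(0)=\dot\psi(0)=0$, so the vehicle does start at rest. ∎

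## V. Numerical example

The simulations in [8] use $k_r=4\,\mathrm s^{-2}$, $k_y=1\,\mathrm s^{-2}$ and $c=2\sqrt2\,\mathrm s^{-1}$. We evaluate the theorems for these values.

For $\rho_1=150^\circ$ we have $\rho_*/\sin\rho_*\approx7.71<8=c^2/k_y$, so Theorem 1 applies. Also $\mu\ge3$ and $\lambda\le\pi/8$. A state at rest with tilt $\rho_0<\rho_1$ therefore lies in $\mathcal D$ if $(\pi/8)^2\rho_0^2<3(\rho_1^2-\rho_0^2)$, which holds for $\rho_0\le145^\circ$.

Under (5), the vehicle thus levels from rest at any tilt up to 145°, under every yaw motion within ±89°. If ±91° is allowed, Theorem 5 takes it from rest at a tilt of 1° to beyond 179°, and keeps it there.

Such a motion must be fast. By Theorem 2(a), no disturbance that keeps $|\omega_3|\le4.8$ rad/s can prevent recovery.

At this damping ratio, the condition of Theorem 2(b) is $k_y/k_r<0.582\ldots$, which these gains meet. Under (10), the tilt therefore converges exponentially from every state, for every yaw disturbance.

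## VI. Discussion and conclusion

Deriving an attitude controller from a potential gives a simple stability proof, but it also ties the tilt stiffness to the heading. For static controllers satisfying (A1)–(A4), we have shown that this caps the yaw margin at 90°. Mueller's controller meets the cap when sufficiently damped. Its prioritization raises the yaw rate needed to cause harm, but not the yaw amplitude.

These are worst-case results. When the tilt is strongly prioritized, the destabilizing motions are fast and need large torques, and we have not determined the smallest torque that suffices. The constant in Theorem 4 is not optimized, and controllers with internal state are not covered.

A designer who needs the tilt to be safe against all yaw disturbances has two options among the controllers studied here. A separated design gives up the energy structure. The law (10) retains it, but requires a roll and pitch command that grows with the yaw rate. In the model (1), Theorem 3 applies again if that command is smoothly saturated.
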